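# Res-Dion: Recovering the Full Muon Update from Dion's Residual at Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Dion and Orth-Dion approximate Muon by normalizing a rank-$r$ part of a momentum buffer and keeping the remainder as error feedback. They are usually interpreted as rank-$r$ spectral steepest descent. We determine what they compute in the limit of small momentum decay and slowly varying gradients, under bounded nondegenerate noise. With a single warm-started power step and no spectral gap, both methods average to the same *spectrally clipped gradient*. When $r\le\|G\|_*/\|G\|_{\rm op}$, which always holds at rank one, this is a multiple of the plain gradient $G$. The orthogonalization takes place in the buffer instead: the part that Dion does not apply converges to the missing part of the full polar factor. Adding it back is a one-line change, Res-Dion, which recovers the full-rank Muon direction at every rank. Under fully sharded training it needs no new optimizer state and communicates two extra scalars. We also prove a nonasymptotic guarantee. With rank-one power iteration from random starts, stepping along the buffer attains the minimax stochastic complexity of Muon under smoothness and bounded variance alone.

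## 1 Introduction

Muon [1] moves a weight matrix along the polar factor of its momentum, which is costly to compute when the matrix is sharded. Dion [2] uses one step of rank-$r$ power iteration instead. It applies a normalized version of the captured component and decays only that component of the momentum. The gap between the two methods raises two questions. Which direction does Dion follow? Can Muon's direction be obtained at Dion's cost?

Nakamori et al. [3] locate a mismatch in Dion's column normalization, which can inflate the operator norm of an update by $\sqrt r$. Their Orth-Dion uses QR instead and targets the rank-$r$ polar factor of the gradient. Their analysis needs a spectral gap, a contraction condition on the buffer, and a gradient tail $\sigma_{r+1}$ of the order of the step size. It therefore concerns gradients that are essentially of rank $r$, for which error feedback has little to do.

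We show that a nonvanishing tail changes the picture. Unselected directions accumulate until they tie with the selected ones. They are then visited at frequencies proportional to their singular values, which restores the scale that normalization removed. The same process flattens the spectrum of the buffer. At rank one, the updates average to $G/\|G\|_*$ while the rescaled buffer converges to $\|G\|_*$ times the full polar factor of $G$. Dion thus already computes Muon's direction, but steps along a different one.

**Contributions.** We (i) identify the limiting update and buffer of unmodified Dion and Orth-Dion at every rank (Theorem 5.3); (ii) show that the normalization penalty vanishes in this limit, while both methods lose a sharp factor $(1+\sqrt{d/r})/2$ of first-order descent against the rank-$r$ polar factor, where $d=\min(m,n)$ (Proposition 3.1); (iii) prove that Res-Dion follows the full-rank Muon flow at every rank (Corollary 5.4); and (iv) prove that a rank-one buffer attains Muon's optimal stochastic complexity (Theorem 6.1).

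## 2 Background: Low-Rank Spectral Updates with Error Feedback

**Notation.** Matrices are $m\times n$, with $d=\min(m,n)$ and $1\le r\le d$. A thin SVD is written $G=Y\Sigma Z^\top$, with singular values $\sigma_1\ge\dots\ge\sigma_d$. Muon's direction is $\operatorname{pol}(G)=YZ^\top$. The Ky Fan norm is $\|G\|_{{\rm KF},r}=\sum_{i\le r}\sigma_i$. The map $\operatorname{orth}$ returns the orthonormal factor of the QR decomposition with positive diagonal, and $\operatorname{ColNorm}$ scales columns to unit length. We write $\operatorname{avg}_I$ for an average over $t\in I$.

**The two algorithms.** Start with $R_0=0$ and any $V_{-1}\in\mathbb R^{n\times r}$ of full column rank.

> **Algorithm 1** (Dion / Orth-Dion; stochastic gradient $g_t$, decay $\alpha\in(0,1]$, step size $\eta$)
> 1. $M_t=R_t+g_t$
> 2. $U_t=\operatorname{orth}(M_tV_{t-1})$
> 3. $W_t=M_t^\top U_t$
> 4. $V_t=\operatorname{ColNorm}(W_t)$ (Dion) or $V_t=\operatorname{orth}(W_t)$ (Orth-Dion)
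> 5. $R_{t+1}=M_t-\alpha U_tW_t^\top$
> 6. $X_{t+1}=X_t-\eta D_t$, where $D_t=U_tV_t^\top$

Dion's default is $\alpha=0.05$ [2]. The stripped form in the main theorem of [3] has $\alpha=1$. Following [3], put $\nu_t=\|D_t\|_{\rm op}\in[1,\sqrt r]$. With $P_t=U_tU_t^\top$, the rescaled buffer $A_t=\alpha M_t$ satisfies
$$A_{t+1}=A_t+\alpha\,(g_{t+1}-P_tA_t).\tag{1}$$

**Assumptions.** Let $\mathcal F_t$ be the history through step $t$. Put $G_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$ and $\xi_t=g_t-G_t$. The limit theorem uses three conditions.

- **(A)** *Bounded gradients:* $\|g_t\|_F\le\Gamma$.
- **(B)** *Slow variation:* $\|G_{t+1}-G_t\|_F\le c\alpha$, where $c\le1$.
- **(C)** *Nondegenerate noise:* for some $\mu>0$ and every matrix $E$, $\mathbb E[\langle E,\xi_t\rangle^2\mid\mathcal F_{t-1}]\ge\mu\|E\|_F^2$. Also, $M_tV_{t-1}$ has full column rank almost surely.

The last clause only makes line 2 well defined, and it holds whenever the noise has a conditional density. For a smooth objective, (B) holds when $\eta/\alpha$ is small. The sequence $G_t$ is otherwise arbitrary, so it may be the gradient of one layer of a jointly trained network.

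## 3 The $\sqrt{d/r}$ Inefficiency

A balance argument suggests the limit. If direction $i$ is selected in a fraction $\theta_i$ of the steps and has buffer level $a_i$, then (1) is stationary when $\theta_ia_i=\sigma_i$. Directions selected only part of the time should share a common level $\lambda$, and the frequencies must sum to $r$.

Accordingly, for $\sigma_r(G)>0$ define
$$\lambda=\min_{0\le k<r}\frac{\sum_{i>k}\sigma_i}{r-k},\qquad \theta_i=\min(\sigma_i/\lambda,\,1),$$
$$\operatorname{Clip}_r(G)=Y\operatorname{diag}(\theta_i)Z^\top,\qquad \operatorname{Lift}_r(G)=Y\operatorname{diag}\big(\max(\sigma_i,\lambda)\big)Z^\top .$$
Then $\lambda\ge\sigma_r$. Also $\sum_i\theta_i=r$, because $\sum_i\min(\sigma_i,\lambda)=\min_{0\le k\le d}(k\lambda+\sum_{i>k}\sigma_i)=r\lambda$.

At full rank, $\operatorname{Clip}_d=\operatorname{pol}$. At the other extreme,
$$r\le\frac{\|G\|_*}{\|G\|_{\rm op}}\quad\Longrightarrow\quad \operatorname{Clip}_r(G)=\frac{r}{\|G\|_*}\,G,\qquad \operatorname{Lift}_r(G)=\frac{\|G\|_*}{r}\operatorname{pol}(G).\tag{2}$$

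Theorem 5.3 shows that both algorithms move along $\operatorname{Clip}_r(G)$. The next bound compares this direction with the rank-$r$ polar factor, whose inner product with $G$ is $\|G\|_{{\rm KF},r}$.

**Proposition 3.1 (Sharp loss of descent).** *If $r<d$ and $\sigma_r(G)>0$, then*
$$\frac{2}{1+\sqrt{d/r}}\,\|G\|_{{\rm KF},r}\le\langle G,\operatorname{Clip}_r(G)\rangle\le\|G\|_{{\rm KF},r}.$$
*The lower bound is attained when $\sigma_1=\dots=\sigma_r=1+\sqrt{d/r}$ and $\sigma_{r+1}=\dots=\sigma_d=1$.*

The proof is in Appendix A.

## 4 Res-Dion: Recovering the Polar Factor

Beyond its first $r$ singular values, $\operatorname{Lift}_r(G)$ has a flat spectrum at height $\lambda$. The last column $w_{t,r}$ of $W_t$ estimates the corresponding height in $M_t$. **Res-Dion** keeps lines 1–5, with either normalization, and replaces line 6 by
$$X_{t+1}=X_t-\eta O_t,\qquad O_t=D_t+\frac{M_t-U_tW_t^\top}{\max\big\{\|w_{t,r}\|,\ \|M_t-U_tW_t^\top\|_F/\sqrt d\big\}}.\tag{3}$$
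The second entry of the maximum is a safeguard that ensures $\|O_t\|_F\le2\sqrt d$.

**Cost.** Under fully sharded data parallelism (FSDP), each device already forms its shards of $M_t$ and $U_tW_t^\top$ for line 5. Equation (3) adds $O(mn)$ local arithmetic and the reduction of two scalars. The update can have full rank, but the optimizer still communicates only $O((m+n)r)$ numbers.

## 5 Convergence Theory

### 5.1 Tracking Without a Gap

For $r<d$, the $r$-th and $(r+1)$-st singular values of $\operatorname{Lift}_r(G)$ coincide. Tracking therefore cannot be measured by the angle to a dominant subspace. For $U=[u_1,\dots,u_r]$ with orthonormal columns, we use the defect
$$\tau(A,U)=\sum_{k=1}^r\sum_{i=1}^k\big(\sigma_i(A)^2-\|A^\top u_i\|^2\big).$$
By Ky Fan's maximum principle, each inner sum is nonnegative. The defect vanishes exactly when $AA^\top u_i=\sigma_i(A)^2u_i$ for all $i\le r$. Write $\tau_t=\tau(A_t,U_t)$ and $b=\lceil1/\alpha\rceil$.

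**Lemma 5.1 (Tracking).** *Assume (A)–(C) and fix $R,\varepsilon>0$. There are $\alpha_0,c_0>0$, depending only on $m,n,r,\Gamma,\mu,R,\varepsilon$, such that for all $\alpha\le\alpha_0$ and $s\ge0$,*
$$\mathbb P\Big(\|A_s\|_F\le R\ \text{ and }\ \operatorname{avg}_{[s,s+b)}\tau_t>\varepsilon\Big)\le\exp(-c_0\alpha^{-3/4}).$$

The volumes captured by power iteration can fall by only $O(\alpha)$ per step. When they are suboptimal, noise quickly triggers a gain of constant size with constant probability. Suboptimal steps are therefore rare. Appendix B gives the proof.

### 5.2 An Energy Inequality

Fix $G$ with $\sigma_r(G)>0$ and a thin SVD of $G$. Put
$$A^\star=\operatorname{Lift}_r(G),\qquad \Theta=Y\operatorname{diag}(\theta_i)Y^\top,\qquad \psi(P)=\langle\Theta-P,A^\star A^{\star\top}\rangle .$$
Then $\Theta A^\star=G$, $0\preceq\Theta\preceq I$ and $\operatorname{tr}\Theta=r$. Define
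$$\mathcal E(A,P)=\|P(A-A^\star)\|_F^2+\|\Theta^{1/2}(A-A^\star)\|_F^2+\psi(P).$$

**Lemma 5.2 (Energy).** *For every $A$ and every rank-$r$ orthogonal projector $P=UU^\top$, we have $\psi(P)\ge0$ and*
$$\mathcal E(A,P)\le2\langle PA-G,\,A-A^\star\rangle+\tau(A,U).$$

The proof is in Appendix A. No commutation between $A$, $P$ and $G$ is needed.

### 5.3 Main Theorem

**Theorem 5.3 (Limiting update and buffer).** *Fix $m,n,r,\Gamma,\mu$ and $\varepsilon>0$. There are an integer $K$ and constants $c,\alpha_0>0$ with the following property. Run lines 1–5 with either normalization and $\alpha\le\alpha_0$, under (A)–(C). For every $T$, with probability at least $1-T\exp(-\alpha^{-1/2})$, every window $I=[s,s+Kb)\subseteq[0,T)$ satisfies the following, where $G=G_s$.*

*(i) If $\sigma_r(G)\ge\varepsilon$, then*
$$\big\|\operatorname{avg}_ID_t-\operatorname{Clip}_r(G)\big\|_F\le\varepsilon,\qquad \operatorname{avg}_I\nu_t\le1+\varepsilon .$$

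*(ii) If $\sigma_d(G)\ge\varepsilon$, then*
$$\operatorname{avg}_I\|\alpha M_t-\operatorname{Lift}_r(G)\|_F\le\varepsilon,\qquad \operatorname{avg}_I\|O_t-\operatorname{pol}(G)\|_F\le\varepsilon .$$

In (ii) the norm is inside the average. Most *individual* Res-Dion steps are therefore close to the full polar factor, even at rank one.

**Corollary 5.4 (Trajectories).** *Let $G_t=\nabla f(X_t)$ with $\nabla f$ Lipschitz, and assume (A) and (C) with fixed constants. Let $\alpha\to0$ with $\eta/\alpha\to0$ and $\eta\ge\alpha^a$ for a fixed $a$. Consider*
$$\dot x=-\operatorname{Clip}_r(\nabla f(x))\quad\text{for Dion and Orth-Dion},\qquad \dot x=-\operatorname{pol}(\nabla f(x))\quad\text{for Res-Dion}.$$
*Suppose the solution from $X_0$ exists on $[0,t_*]$, and that $\nabla f$ has rank at least $r$ along it (rank $d$ for Res-Dion). Then $\max_{t\le t_*/\eta}\|X_t-x(\eta t)\|_F\to0$ in probability.*

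By (2), rank-one Dion follows ordinary gradient flow up to a change of time. Rank-one Res-Dion follows the Muon flow. Both proofs are in Appendix C.

### 5.4 Finite Decay

The constants in Theorem 5.3 come from compactness. With exact tracking, the errors in the update and the buffer are explicit and independent of $m$ and $n$.

**Proposition 5.5.** *Let $G_t\equiv G$ with $\sigma_r(G)>0$, let $\mathbb E[\|\xi_t\|_F^2\mid\mathcal F_{t-1}]\le\varsigma^2$, and let $\alpha\le1/4$. If $U_t,V_t$ are exact top-$r$ singular vectors of $M_t$, then*
$$\limsup_{T\to\infty}\mathbb E\big\|\operatorname{avg}_{[0,T)}D_t-\operatorname{Clip}_r(G)\big\|_F^2\le18\alpha\,(4r+\varsigma^2/\lambda^2),$$
$$\limsup_{T\to\infty}\operatorname{avg}_{[0,T)}\mathbb E\|\Theta^{1/2}(A_t-A^\star)\|_F^2\le2\alpha\,(4r\lambda^2+\varsigma^2).$$

A more accurate subspace solver would thus leave the limit unchanged. The proof is in Appendix D.

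## 6 Optimal Complexity at Rank One

We now drop (A)–(C). Assume only that
$$\|\nabla f(X)-\nabla f(X')\|_*\le L\|X-X'\|_{\rm op},\qquad f(X_0)-\inf f\le\Delta,$$
that $G_t=\nabla f(X_t)$, and that $\mathbb E[\|\xi_t\|_F^2\mid\mathcal F_{t-1}]\le\varsigma^2$. Transpose if necessary so that $n=d$.

At $r=1$, the direction (3) without its safeguard is $M_t/\|w_{t,1}\|$. We keep this direction and use a fixed scalar:
$$X_{t+1}=X_t-\eta A_t.\tag{4}$$
Let $N=2\lceil\log_2(2d)\rceil$, and let the normalization of a zero vector return any unit vector. We consider two schedules.

- **(a)** Take one power step per iteration. Whenever $N$ divides $t$, replace $V_{t-1}$ by an independent uniform unit vector.
- **(b)** At every iteration, repeat lines 2–4 a total of $N/2$ times, starting from an independent uniform unit vector.

The random vectors can come from a shared seed.

**Theorem 6.1 (Rank one suffices).** *There are universal constants $c,C>0$ with the following property. Let $\alpha\le c/(dN^4)$ under schedule (a), or $\alpha\le1$ under schedule (b). Set $\eta=c/(L\lceil d/\alpha\rceil)$. For every multiple $T$ of $N$ with $T\ge2\lceil d/\alpha\rceil$, iteration (4) satisfies*
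$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|_*^2\le C\Big(\frac{dL\Delta}{\alpha T}+\alpha\varsigma^2\Big).$$

The proof is in Appendix E. For $\varepsilon^2\le L\Delta$, choose the largest admissible $\alpha$ with $2C\alpha\varsigma^2\le\varepsilon^2$. A uniformly chosen iterate then has $\mathbb E\|\nabla f\|_*\le\varepsilon$ at the following costs.

| Schedule | Stochastic gradients | Arithmetic per step | Optimizer communication per step |
|---|---|---|---|
| (a) | $O\big(dL\Delta\varsigma^2\varepsilon^{-4}+d^2N^4L\Delta\varepsilon^{-2}\big)$ | $O(mn)$ | $O(m+n)$ |
| (b) | $O\big(dL\Delta\varsigma^2\varepsilon^{-4}+dL\Delta\varepsilon^{-2}\big)$ | $O(mnN)$ | $O((m+n)N)$ |

**Optimality.** Zhang and Lin [4, Theorem 3.1 with $p=2$] show that every randomized method using only stochastic gradients needs $\Omega(dL\Delta\varsigma^2\varepsilon^{-4})$ of them. Their bound holds when
$$\varepsilon\le c'\min(\sqrt{L\Delta},\varsigma),\qquad \max(m,n)\ge C'\frac{L\Delta}{\varepsilon^2}\Big(\log\big(3+\tfrac{L\Delta}{\varepsilon^2}\big)+2\log\big(3+\tfrac{\varsigma}{\varepsilon}\big)\Big),$$
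for universal $c',C'$, and they match its order with full-rank Muon. They bound the variance in the nuclear norm, so their instances satisfy our assumptions. Schedule (b) is therefore minimax optimal throughout this range. Schedule (a) is optimal when also $\varsigma^2\ge dN^4\varepsilon^2$.

## 7 Analysis and Discussion

In the limit of Theorem 5.3, QR and column normalization give the same trajectory, and $\nu_t\to1$ on average. The mismatch that persists comes from error feedback. Its worst case scales as $\sqrt{d/r}$ and shrinks as the rank grows. This is compatible with the gains from QR measured in [3], since those experiments use a fixed decay and step size.

Error feedback also closes the spectral gap on which the analysis in [3] relies. For a full-rank gradient and $r<d$, Theorem 5.3(ii) forces $\sigma_{r+1}(M_t)/\sigma_r(M_t)$ close to one on most steps. The contraction factor of [3] multiplies this ratio by $1+\sigma_1(G_t)/\sigma_r(G_t)\ge2$. It therefore exceeds one on most steps at small decay.

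Some nondegeneracy is necessary for the unmodified algorithm. Take a constant positive diagonal gradient, no noise, and $r$ coordinate vectors as $V_{-1}$. The iteration then stays on those coordinates forever.

## 8 Related Work

**Low-rank spectral optimizers.** Dion [2] and Orth-Dion [3] are the closest methods. Dion2 and Dion3 [5] select rows instead of singular directions and are not covered here. Low-rank Muon [6] obtains guarantees by controlling the approximation error through the rank. MuonBP [7] orthogonalizes the full matrix periodically, and large batches can likewise amortize that cost. Theorem 6.1 never performs a full orthogonalization.

Spectra [8] has an update line close to (3): it shrinks a tracked spike to the scale of the tail and keeps the tail. Its momentum decays uniformly, so the tail retains the spectrum of the gradient. Our contribution is that Dion's selective decay makes this tail orthogonal. Experiments in [9] indicate that orthogonalizing the tail accounts for much of Muon's benefit.

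**Error feedback.** Classical error feedback keeps compressed iterates close to those of SGD, because the quantity removed from memory is the quantity applied [10]. Dion removes $\alpha U_tW_t^\top$ but applies $U_tV_t^\top$, so that argument does not carry over. The warm-started power step comes from PowerSGD [11], which can fail under degenerate noise [12].

**Related ideas.** The numbers $\theta_i$ are the sampling probabilities of ATOMO [13] and the optimal weights in the spectral $k$-support norm [14]. With exact tracking, (1) is stochastic subgradient descent on $\frac12\sum_{i\le r}\sigma_i(A)^2-\langle G,A\rangle$. At rank one this is spectral norm regularization [15], applied to momentum. Our escape argument follows the principle that noise prevents convergence to unstable points [16]. The proof of Theorem 6.1 uses the random-start analysis of power iteration [17] and the view of momentum as an online learner [18].

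## 9 Conclusion

At small decay, Dion and Orth-Dion descend along a spectrally clipped gradient, while their buffers hold the missing part of Muon's direction. Applying that part recovers the full polar factor at every rank. A rank-one buffer is already enough for the optimal stochastic complexity.

**Limitations.** Theorem 5.3 holds at fixed dimension and noise level, and gives no numerical value for $\alpha_0$. It does not identify the dynamics at $\alpha=1$ or when noise dominates the buffer. Theorem 6.1 is nonasymptotic, but it uses random restarts and a fixed scalar in place of the normalization in (3). The communication claims concern FSDP, where gradients are already reduced; they do not extend to Dion's mode with unsynchronized buffers. We report no experiments.

# Appendix

We use the following **compactness principle** twice. Let $F\ge0$ be continuous on a compact set. Let $\Psi$ be a bounded function on a subset, tending to zero along every sequence that converges to a zero of $F$. Then for each $\varepsilon>0$ there is $C$ with $\Psi\le\varepsilon+CF$. Indeed, $F$ is bounded away from zero on $\{\Psi>\varepsilon\}$.

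## A Proofs of the Geometric Statements

**Proof of Proposition 3.1.** The upper bound follows from $0\le\theta_i\le1$ and $\sum_i\theta_i=r$.

For the lower bound, scale so that $\lambda=1$. Let $h=\sum_i(\sigma_i-1)_+$, to which only indices $i<r$ contribute. Then
$$\langle G,\operatorname{Clip}_r(G)\rangle=h+\sum_i\theta_i^2,\qquad \|G\|_{{\rm KF},r}=h+\sum_{i\le r}\theta_i .$$
Write $\sum_{i\le r}\theta_i=xr$ and $\varrho=r/d$. Cauchy–Schwarz on the first $r$ indices and on the rest gives
$$\frac{\sum_i\theta_i^2}{xr}\ge x+\frac{\varrho(1-x)^2}{(1-\varrho)x}=\frac{x+\varrho/x-2\varrho}{1-\varrho}\ge\frac{2\sqrt\varrho}{1+\sqrt\varrho}.$$
The last quantity is at most one, so adding $h$ to the numerator and denominator preserves the bound. The stated spectrum has $h=0$ and $x=\sqrt\varrho$, and gives equality throughout. ∎

**Proof of Lemma 5.2.** Here and below, put $Q=YZ^\top$, $S=A^\star A^{\star\top}$ and $H=Y(\Sigma^2-\lambda^2I)_+Y^\top$. Then $S=\lambda^2YY^\top+H$ and $\Theta H=H\Theta=H$. Hence
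$$\psi(P)=\lambda^2\big(r-\|PQ\|_F^2\big)+\langle I-P,H\rangle,\tag{5}$$
and both terms are nonnegative. Expanding the squares and using $G=\Theta A^\star$ gives
$$2\langle PA-G,A-A^\star\rangle=\mathcal E(A,P)-\langle\Theta-P,AA^\top\rangle .$$
By Ky Fan's maximum principle, $\langle\Theta,AA^\top\rangle\le\sum_{i\le r}\sigma_i(A)^2$. So $\langle\Theta-P,AA^\top\rangle$ is at most the $k=r$ term of $\tau(A,U)$. ∎

## B Tracking Without a Gap (Full Proof)

### B.1 Captured Volumes

The matrix $W_t$ has full column rank, since $W_t^\top V_{t-1}=U_t^\top M_tV_{t-1}$ is invertible.

Fix $k\le r$. Let $\mathbf A_t=\bigwedge^kA_t$ be the $k$-th exterior power, and let $B_t=\mathbf A_t^\top\mathbf A_t$. Let $y_t$ and $z_t$ be the wedge products of the first $k$ columns of $U_t$ and of $\operatorname{orth}(W_t)$. They are unit vectors. Both normalizations multiply $W_t$ on the right by an upper triangular matrix with positive diagonal. Hence, for both algorithms,
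$$y_{t+1}=\frac{\mathbf A_{t+1}z_t}{\|\mathbf A_{t+1}z_t\|},\qquad z_t=\frac{\mathbf A_t^\top y_t}{\|\mathbf A_t^\top y_t\|},\qquad z_{t+1}=\frac{B_{t+1}z_t}{\|B_{t+1}z_t\|}.$$

Define the squared volume and its deficit by
$$\varphi_t^k=\|\mathbf A_t^\top y_t\|^2,\qquad \chi_t^k=\prod_{i\le k}\sigma_i(A_t)^2-\varphi_t^k\ge0,\qquad \chi^0_t=0 .$$
These are continuous functions of $(A_t,U_t)$. The number $\varphi^k$ is the determinant of the compression of $AA^\top$ to $\operatorname{span}(u_1,\dots,u_k)$. If $\chi^k=0$ and $\sigma_k(A)>0$, interlacing shows that this compression has eigenvalues $\sigma_1(A)^2,\dots,\sigma_k(A)^2$. Its trace is then maximal, so the span is a top-$k$ invariant subspace. Applying this for $k\le\min(r,\operatorname{rank}A)$ gives
$$\chi^1=\dots=\chi^r=0\quad\Longrightarrow\quad\tau=0.\tag{6}$$

While $A_t$ stays bounded, (1) gives $\|B_{t+1}-B_t\|_{\rm op}\le C\alpha$. Therefore
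$$\varphi_t^k\le\langle z_t,B_tz_t\rangle\le\|B_{t+1}z_t\|+C\alpha\le\varphi^k_{t+1}+C\alpha.\tag{7}$$
The first inequality uses $(\varphi_t^k)^{1/2}=\langle y_t,\mathbf A_tz_t\rangle$. The last uses $\|B_{t+1}z_t\|=\|\mathbf A_{t+1}z_t\|(\varphi^k_{t+1})^{1/2}$ and $\|\mathbf A_{t+1}z_t\|=\langle\mathbf A_{t+1}^\top y_{t+1},z_t\rangle\le(\varphi^k_{t+1})^{1/2}$.

### B.2 Escape from a Suboptimal Subspace

Put $\ell=\lceil\alpha^{-1/4}\rceil$.

**Lemma B.1.** *Assume (A)–(C) and fix $k,R,\varepsilon$. There is $\delta>0$, depending only on these and on $m,n,r,\Gamma,\mu$, such that the following holds for $\alpha\le\delta$. On the event $\{\|A_t\|_F\le R,\ \chi_t^{k-1}\le\delta,\ \chi_t^k\ge\varepsilon\}$,*
$$\mathbb P\Big(\max_{j\le\ell}\varphi^k_{t+j}\ge\varphi^k_t+\delta\ \Big|\ \mathcal F_t\Big)\ge\delta .$$

*Proof.* Suppose not, and take counterexamples with $\delta\to0$, so that $\alpha\to0$. In each, condition on a history for which the conclusion fails, and relabel $t$ as $0$. The event $\Omega=\{\max_{j\le\ell}\varphi_j^k<\varphi^k_0+\delta\}$ then has probability tending to one.

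Pass to a subsequence along which $A_0\to A$, $U_0\to U$, $\operatorname{orth}(W_0)\to[v_1,\dots,v_r]$ and $\varphi_0^k\to\varphi$. Let $\mathbf A,B,z$ be the limits of $\mathbf A_0,B_0,z_0$. All $o(\cdot)$ terms below are uniform on $\Omega$.

**Step 1 (The limit is an unstable fixed point).** Since $\alpha\ell\to0$, we have $A_j=A+o(1)$ for $j\le\ell$. On $\Omega$, all terms in (7) equal $\varphi+o(1)$ at times $j<\ell$. Thus $\langle z,Bz\rangle=\|Bz\|=\varphi$, and so $Bz=\varphi z$.

Put $\pi=\prod_{i<k}\sigma_i(A)^2$ and $\varphi^\star=\pi\sigma_k(A)^2=\|B\|_{\rm op}$. Then $\varphi^\star\ge\varphi+\varepsilon$, so $\sigma_k(A)>0$.

The limiting deficit at level $k-1$ is zero. By B.1, $u_1,\dots,u_{k-1}$ span a top invariant subspace of $AA^\top$. Its image under $A^\top$ is $\operatorname{span}(v_1,\dots,v_{k-1})$, which is thus a top invariant subspace of $A^\top A$. With $\omega=v_1\wedge\dots\wedge v_{k-1}$, every $v$ orthogonal to this subspace satisfies
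$$B(\omega\wedge v)=\pi\,\omega\wedge A^\top Av .$$
It follows that $v:=v_k$ is an eigenvector of $A^\top A$ with eigenvalue $\varphi/\pi<\sigma_k(A)^2$.

Choose a unit eigenvector $v'$ with eigenvalue $\sigma_k(A)^2$, orthogonal to $v_1,\dots,v_{k-1}$. Then $v'\perp v$ and $Av'\perp Av$. The vector $z'=\omega\wedge v'$ satisfies $Bz'=\varphi^\star z'$.

**Step 2 (The unstable component is $O(\alpha)$ on $\Omega$).** For $A'$ near $A$, let $\Pi(A')$ be the spectral projector of $\bigwedge^k(A'^\top A')$ onto its eigenvalues near $\varphi^\star$. It is smooth in $A'$. Put $\Pi_j=\Pi(A_j)$, $x_j=\Pi_jz_j$ and $q=\varphi/\varphi^\star<1$.

We have $B_{j+1}\Pi_{j+1}z_j=\|B_{j+1}z_j\|\,x_{j+1}$, and $B_{j+1}=\varphi^\star I+o(1)$ on the range of $\Pi_{j+1}$. Hence, on $\Omega$ and for $j<\ell$,
$$x_j=q\,x_{j+1}-(\Pi_{j+1}-\Pi_j)z_j+o(\|x_{j+1}\|).\tag{8}$$
Eventually $\|x_j\|\le\frac{1+q}2\|x_{j+1}\|+C\alpha$. Iterating backward from $\|x_\ell\|\le1$ gives
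$$\|x_j\|\le C_1\alpha\qquad(j\le\ell/2),\tag{9}$$
where $C_1$ does not depend on $j$.

**Step 3 (Linearization).** Fix an integer $j_0\ge1$, taking $j_0=1$ if $\varphi=0$. Then $z_j=z+o(1)$ for all $j<j_0$. When $\varphi>0$, this follows by induction from $Bz=\varphi z$.

Let dots denote derivatives at $A$ in a direction $E$. Differentiate $\Pi B=B\Pi$, and use $\Pi z=0$ and $\Pi z'=z'$:
$$(\varphi^\star-\varphi)\langle z',\dot\Pi z\rangle=\langle z',\dot Bz\rangle=\pi\,v'^\top(E^\top A+A^\top E)v .$$
For the second equality, $\langle z',Bz\rangle$ is the determinant of $[v_1,\dots,v_{k-1},v']^\top A^\top A\,[v_1,\dots,v_{k-1},v]$. At $A$, this matrix has zero last row and column, and its leading minor is $\pi$. Thus
$$\langle z',\dot\Pi z\rangle=\langle\Xi,E\rangle,\qquad \Xi=\frac{\pi}{\varphi^\star-\varphi}\big(Av\,v'^\top+Av'\,v^\top\big)\ne0 .$$

By (1) and (B), for $j<j_0$,
$$(A_{j+1}-A_j)/\alpha=G_1+\xi_{j+1}-P_jA+o(1).$$
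We claim that $\langle\Xi,P_jA\rangle=o(1)$. This quantity is a fixed multiple of $\langle Av',P_jAv\rangle$.

- If $\varphi=0$, then $Av=0$.
- If $\varphi>0$, then $\langle y_j,\mathbf A_jz_j\rangle\to\sqrt\varphi=\|\mathbf Az\|$, so $y_j\to\mathbf Az/\sqrt\varphi$. The span of the first $k$ columns of $U_j$ thus converges to $A\operatorname{span}(v_1,\dots,v_k)$. Hence $P_jAv\to Av$, which is orthogonal to $Av'$.

Set $a_j=\langle z',x_j\rangle/\alpha$. Equation (8) now gives
$$a_j=q\,a_{j+1}-\langle\Xi,G_1+\xi_{j+1}\rangle+o(1)\qquad(j<j_0).\tag{10}$$

**Step 4 (Contradiction).** Let $\zeta=\sum_{j<j_0}q^j\langle\Xi,\xi_{j+1}\rangle$. Both $a_0$ and $G_1$ are fixed by the conditioning. By (9) and (10), on $\Omega$ the variable $\zeta$ lies within $C_1q^{j_0}+o(1)$ of a bounded deterministic number. Since $\zeta$ is bounded and $\mathbb P(\Omega)\to1$,
$$\limsup\operatorname{Var}\zeta\le C_1^2q^{2j_0}.$$
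Orthogonality of martingale increments and (C) give $\operatorname{Var}\zeta\ge\mu\|\Xi\|_F^2>0$. This is a contradiction, immediately if $q=0$ and for large $j_0$ otherwise. ∎

### B.3 Proof of Lemma 5.1

Condition on a history with $\|A_s\|_F\le R$. By (1), $\|A_{t+1}\|_F\le\|A_t\|_F+\alpha\Gamma$. For small $\alpha$, the buffer therefore has norm at most $R'=R+3\Gamma$ on $[s,s+b+\ell]$.

Fix $\varepsilon'>0$ and put $\varepsilon_r=\varepsilon'$. For $k=r,\dots,1$, let $\delta_k$ be given by Lemma B.1 for $(k,R',\varepsilon_k)$, and put $\varepsilon_{k-1}=\min(\delta_k,\varepsilon')$. Call $t$ *$k$-bad* if $\chi_t^{k-1}\le\delta_k$ and $\chi_t^k\ge\varepsilon_k$. If $t$ is not $k$-bad for any $k$, induction on $k$ gives $\max_k\chi_t^k\le\varepsilon'$.

Fix $k$. Start a trial at the first $k$-bad time in $[s,s+b)$. Start each further trial at the first $k$-bad time in this block that is at least $\ell$ steps later. A trial succeeds if $\varphi^k$ rises by $\delta_k$ within $\ell$ steps. This has conditional probability at least $\delta_k$.

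By (7), the decreases of $\varphi^k$ total at most $C\alpha(b+\ell)=O(1)$. Since $\varphi^k$ is bounded, its increases also total $O(1)$. The number of successes is therefore at most a constant $n_0$.

If more than $\varepsilon'b/r$ times are $k$-bad, there are at least $j=\lceil\varepsilon'b/(r\ell)\rceil$ trials. Count trials that never occur as successes, and let $n_j$ be the number of successes among the first $j$. Then $\mathbb E\,2^{-n_j}\le(1-\delta_k/2)^j$. The probability of at least $j$ trials is thus at most $2^{n_0}(1-\delta_k/2)^j$, and $j$ is of order $\alpha^{-3/4}$.

Take a union bound over $k$. Outside an event of probability $\exp(-c_0\alpha^{-3/4})$, we have $\max_k\chi_t^k\le\varepsilon'$ at all but $\varepsilon'b$ times in the block. By (6) and the compactness principle, $\tau\le\varepsilon/2+C\max_k\chi^k$ on $\{\|A\|_F\le R'\}$. The deficits are bounded there, so a small enough $\varepsilon'$ finishes the proof. ∎

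## C Complete Proof of Theorem 5.3

In Steps 1–3, constants $C$ depend only on $m,n,r,\Gamma$.

**Step 1 (A good event).** Put $R=(2d+4)\Gamma$ and fix a small $\varepsilon'>0$. Apply Lemma 5.1, and apply Azuma's inequality to each entry of the noise. For small $\alpha$, with probability at least $1-T\exp(-\alpha^{-1/2})$, every $s<T$ satisfies
$$\max_{j\le b}\Big\|\sum_{i=1}^j\xi_{s+i}\Big\|_F\le\varepsilon'b,\qquad\quad \|A_s\|_F\le R\ \Longrightarrow\ \operatorname{avg}_{[s,s+b)}\tau_t\le\varepsilon'.$$
We work on this event.

Suppose $\|A_s\|_F\le R$, and let $A'$ be any matrix with $\|A'\|_F\le C$. The sequence $A_t$ has total variation $O(1)$ on $[s,s+b]$. Summation by parts therefore gives $|\operatorname{avg}_{[s,s+b)}\langle\xi_{t+1},A_t-A'\rangle|\le C\varepsilon'$. Expanding (1), we obtain
$$\frac{\|A_{s+b}-A'\|_F^2-\|A_s-A'\|_F^2}{2\alpha b}\le\operatorname{avg}_{[s,s+b)}\langle G_{t+1}-P_tA_t,\,A_t-A'\rangle+C(\varepsilon'+\alpha).\tag{11}$$

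**Step 2 (The buffer is bounded).** We show by induction that $\|A_s\|_F\le(2d+2)\Gamma$ at multiples $s$ of $b$. This holds at $s=0$. The norm grows by at most $\alpha b\Gamma\le2\Gamma$ within a block. So the bound persists if $\|A_t\|_F\le2d\Gamma$ somewhere in the block.

Otherwise, use $\|P_tA_t\|_F^2\ge\sigma_1(A_t)^2-\tau_t\ge\|A_t\|_F^2/d-\tau_t$. Throughout the block this gives
$$\langle G_{t+1}-P_tA_t,A_t\rangle\le-2d\Gamma^2+\tau_t .$$
For small $\varepsilon'$ and $\alpha$, (11) with $A'=0$ shows that the norm decreases across the block. Consequently $\|A_t\|_F\le R$ for all $t\le T$.

**Step 3 (Small energy on a window).** Fix a window $I=[s,s+Kb)$ with $\sigma_r(G)\ge\varepsilon$, where $G=G_s$, and fix any thin SVD of $G$. Put $e=K^{-1}+cK+\varepsilon'+\alpha$. By (B), $\|G_{t+1}-G\|_F\le2cK$ on $I$.

Average (11) over the $K$ blocks with $A'=A^\star$, and apply Lemma 5.2. Separately, sum (1) over $I$. The results are
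$$\operatorname{avg}_I\big(\mathcal E(A_t,P_t)+\tau_t\big)\le Ce,\qquad \|\operatorname{avg}_IP_tA_t-G\|_F\le Ce.\tag{12}$$

**Step 4 (States of zero energy).** Suppose $\mathcal E(A,P)+\tau(A,U)=0$. Then $PA=PA^\star$. By (5), $\operatorname{range}H\subseteq\operatorname{range}P\subseteq\operatorname{range}Y$. So $\operatorname{range}P$ is invariant under $S$, with eigenvalues $\max(\sigma_i,\lambda)^2$ for $i\le r$.

Since $\tau=0$, we have $U^\top SU=U^\top AA^\top U=\operatorname{diag}(\sigma_i(A)^2)$. Each $u_i$ is therefore an eigenvector of $S$. Using $A^\star=S^{1/2}Q$, we get
$$\sigma_i(A)=\max(\sigma_i,\lambda),\qquad A^\top u_i=A^{\star\top}u_i=\sigma_i(A)\,Q^\top u_i\qquad(i\le r).$$
The columns of $Q^\top U$ are orthonormal, so both normalizations return $V=Q^\top U$. Put $J=Z\operatorname{diag}(1/\max(\sigma_i,\lambda))Z^\top$, so that $A^\star J=Q$ and $GJ=\operatorname{Clip}_r(G)$. We conclude that
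$$D=PQ=PAJ,\qquad \|D\|_{\rm op}=1.\tag{13}$$

Suppose also that $\sigma_d(G)>0$. Then all $\theta_i$ are positive, so $Y^\top(A-A^\star)=0$. Hence $\|A\|_F^2=\|A^\star\|_F^2+\|A-A^\star\|_F^2$. The first $r$ singular values of $A$ and $A^\star$ agree. For $i>r$ we have $\sigma_i(A)\le\sigma_r(A)=\lambda=\sigma_i(A^\star)$. Thus $\|A\|_F\le\|A^\star\|_F$, which forces $A=A^\star$.

Since $(I-P)H=0$, the residual is $(I-P)A=\lambda(I-P)Q$. Its Frobenius norm is at most $\lambda\sqrt d$, while $\|A^\top u_r\|=\lambda$. Formula (3) is invariant under rescaling the buffer, so
$$A=A^\star,\qquad O=PQ+(I-P)Q=Q.\tag{14}$$

**Step 5 (Assembly).** Consider all tuples $(Y,\Sigma,Z,A,U)$ with $\|\Sigma\|_F\le\Gamma$, $\sigma_r\ge\varepsilon$ and $\|A\|_F\le R$. They form a compact set on which $\mathcal E+\tau$ is continuous. The matrices $D$ and $O$ are bounded wherever they are defined. They are continuous near the zeros of $\mathcal E+\tau$, because $A^\top U$ has full column rank there.

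By (13) and the compactness principle,
$$\|D-PAJ\|_F+\big(\|D\|_{\rm op}-1\big)\le\varepsilon/2+C_\varepsilon(\mathcal E+\tau).$$
By (14), the same bound holds for $\|A-A^\star\|_F+\|O-Q\|_F$ on the compact subset where $\sigma_d\ge\varepsilon$.

Average these bounds over $I$. Use (12), $GJ=\operatorname{Clip}_r(G)$ and $\|J\|_{\rm op}\le1/\varepsilon$. Every error in the theorem is then at most $\varepsilon/2+C'_\varepsilon e$. Choose $K$ large, then $c$ and $\varepsilon'$ small, and finally $\alpha_0$ small. ∎

**Proof of Corollary 5.4.** The matrix $\operatorname{Clip}_r(G)$ is the Frobenius projection of $G/\lambda$ onto the unit operator-norm ball, and $\lambda$ is Lipschitz in $G$. So $\operatorname{Clip}_r$ is locally Lipschitz where $\sigma_r>0$. This includes $\operatorname{pol}=\operatorname{Clip}_d$.

Choose a compact tube around the solution on which the relevant singular value is at least some $\varepsilon_0>0$. Fix $\varepsilon\le\varepsilon_0$. All update directions have Frobenius norm at most $2\sqrt d$, so (B) eventually holds with the constant $c$ of Theorem 5.3. The failure probability for $T=\lceil t_*/\eta\rceil$ tends to zero.

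A window has duration $h=\eta Kb\to0$. While the iterates stay in the tube, their values at multiples of $Kb$ form an Euler scheme with step $h$ and an error of at most $h\varepsilon$ per step. The discrete Gronwall inequality bounds their distance from the solution by $C(\varepsilon+h)$, with $C$ independent of $\varepsilon$. For small $\varepsilon$ this keeps them in the tube. The motion within a window is $O(h)$, and $\varepsilon$ was arbitrary. ∎

## D Proof of Proposition 5.5

Here $\tau_t=0$. Drop the time index, and put $e=\|P(A-A^\star)\|_F$.

**Step 1 (Energy).** From $S\preceq\lambda^2I+H$, $\Theta H=H$ and (5),
$$\|(P-\Theta)A^\star\|_F^2\le\lambda^2\|P-\Theta\|_F^2+\langle I-P,H\rangle\le2r\lambda^2+\psi(P).$$
Hence $\|PA-G\|_F^2\le2\mathcal E+4r\lambda^2$. Equation (1), Lemma 5.2 and $\alpha\le1/4$ give
$$\mathbb E\|A_{t+1}-A^\star\|_F^2\le\mathbb E\|A_t-A^\star\|_F^2-\tfrac\alpha2\,\mathbb E\,\mathcal E(A_t,P_t)+\alpha^2(4r\lambda^2+\varsigma^2).$$
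So $\limsup_T\operatorname{avg}_{[0,T)}\mathbb E\,\mathcal E\le2\alpha(4r\lambda^2+\varsigma^2)$, which proves the second claim. Also $\mathbb E\|A_T\|_F^2=O(T)$. Summing (1) then shows that $\operatorname{avg}_{[0,T)}P_tA_t\to G$ in $L^2$.

**Step 2 (The update).** Put $x=\lambda\|D-PQ\|_F$. The matrix $D$ maximizes $\langle\cdot,A\rangle$ over matrices of rank at most $r$ and operator norm at most one. So $\langle D-PQ,A\rangle\ge0$. Since $PD=D$, it follows that
$$\langle D-PQ,A^\star\rangle\ge-xe/\lambda .$$

Write $A^\star=\lambda Q+H_1Q$, where $H_1=Y(\Sigma-\lambda I)_+Y^\top\preceq H/(2\lambda)$. Then
$$2\langle D-PQ,Q\rangle=r-\|PQ\|_F^2-\|D-PQ\|_F^2,\qquad \langle D-PQ,H_1Q\rangle\le\langle I-P,H_1\rangle .$$
By (5), $\langle D-PQ,A^\star\rangle\le(\psi-x^2)/(2\lambda)$. Thus $x^2\le\psi+2xe$, and so $x^2\le2\psi+4e^2\le4\mathcal E$.

With $J$ as in Appendix C, we have $\|J\|_{\rm op}\le1/\lambda$, and therefore
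$$\|D-PAJ\|_F\le(x+e)/\lambda\le3\sqrt{\mathcal E}/\lambda .$$
Average over time, and use Step 1, Jensen's inequality and $GJ=\operatorname{Clip}_r(G)$. ∎

## E Proof of Theorem 6.1

Constants $C$ are universal, and they do not depend on $c\le1$ until the last step. Put $\ell=\lceil d/\alpha\rceil$, $A_{-1}=0$, $a_t=\|A_t\|_{\rm op}$ and $p_t=\|P_tA_t\|_F$. At rank one, $\|P_tA_t\|_*=p_t\le a_t$. Define
$$\mathsf A=\sum_{t<T}\mathbb Ea_t^2,\qquad \mathsf P=\sum_{t<T}\mathbb Ep_t^2,\qquad \mathsf G=\sum_{t<T}\mathbb E\|G_t\|_*^2 .$$
These are finite by induction, since $\nabla f$ is Lipschitz.

**Step 1 (Descent controls the captured part).** Lines 5 and 1 give
$$\|\alpha R_{t+1}\|_F^2=\|A_t\|_F^2-\alpha(2-\alpha)p_t^2,\qquad \|A_t\|_F^2=\|\alpha R_t\|_F^2+2\alpha\langle g_t,A_t\rangle-\alpha^2\|g_t\|_F^2 .$$
We have $\mathbb E\langle\xi_t,A_t\rangle=\alpha\mathbb E\|\xi_t\|_F^2$ and $\mathbb E\|g_t\|_F^2\ge\mathbb E\|\xi_t\|_F^2$. Telescoping from $R_0=0$ yields
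$$\mathsf P\le2\sum_{t<T}\mathbb E\langle G_t,A_t\rangle+\alpha\varsigma^2T .$$
Smoothness and (4) give $\eta\sum_{t<T}\mathbb E\langle G_t,A_t\rangle\le\Delta+L\eta^2\mathsf A/2$. Since $L\eta\le c$,
$$\mathsf P\le2\Delta/\eta+c\,\mathsf A+\alpha\varsigma^2T.\tag{15}$$

**Step 2 (The buffer controls the nuclear norm of the gradient).** On a window $I=[s,s+\ell)\subseteq[0,T)$, equation (1) gives
$$\operatorname{avg}_IG_u=\frac{A_{s+\ell-1}-A_{s-1}}{\alpha\ell}+\operatorname{avg}_IP_{u-1}A_{u-1}-\operatorname{avg}_I\xi_u .$$
For $t\in I$, smoothness gives $\|G_t-\operatorname{avg}_IG_u\|_*\le L\eta\ell\operatorname{avg}_Ia_u\le\operatorname{avg}_Ia_u$. Since $\|A\|_*\le d\|A\|_{\rm op}$ and $d\le\alpha\ell$,
$$\|G_t\|_*\le a_{s+\ell-1}+a_{s-1}+\operatorname{avg}_Ia_{u-1}+\operatorname{avg}_Ia_u+\sqrt d\,\|\operatorname{avg}_I\xi_u\|_F .$$
The last term has second moment at most $d\varsigma^2/\ell\le\alpha\varsigma^2$.

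Use the window starting at $t$ if $t\le T-\ell$, and the window ending at $t$ otherwise. Each window is used at most twice. Squaring and summing gives
$$\mathsf G\le40\,\mathsf A+5\alpha\varsigma^2T.\tag{16}$$

**Step 3 (The captured part controls the buffer).** Consider schedule (a) and a block $[s,s+N)$ that begins with a fresh vector $v$. Let $v^\star$ be a top right singular vector of $A_s$. Put
$$a=a_s,\qquad \delta=\frac1{2\sqrt d},\qquad \rho=\sum_{t=s}^{s+N-2}\|A_{t+1}-A_t\|_{\rm op}.$$
Given $A_s$, the variable $\langle v,v^\star\rangle^2$ has mean $1/d$ and second moment at most $3/d^2$. By the Paley–Zygmund inequality, $\Omega=\{|\langle v,v^\star\rangle|\ge\delta\}$ has conditional probability at least $1/6$.

Suppose that $\Omega$ holds, $a>0$ and $\rho\le\delta a/(4N)$. The ordered product of the matrices $A_t^\top A_t$ over the first $N/2$ steps differs from $(A_s^\top A_s)^{N/2}$ in operator norm by at most
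$$a^N\big((1+\rho/a)^N-1\big)\le a^N\delta/2 .$$
Its image of $v$ therefore has norm at least $a^N\delta/2$. That norm equals $\prod_t\|A_t^\top A_tV_{t-1}\|$, which is at most $\prod_tp_t^2$. So some step in the first half of the block has $p_t\ge a(\delta/2)^{1/N}\ge a/2$.

Within the block,
$$p_{t+1}\ge\|A_{t+1}V_t\|\ge p_t-\|A_{t+1}-A_t\|_{\rm op}.$$
Hence $p_t\ge a/2-\rho\ge a/4$ throughout the second half. If instead $\rho>\delta a/(4N)$, then $a^2<64dN^2\rho^2$. In all cases,
$$Na^2\,\mathbf 1_\Omega\le32\sum_{t=s}^{s+N-1}p_t^2+64dN^3\rho^2 .$$

Take expectations and sum over blocks. Use $a_t\le a+\rho$, and apply Cauchy–Schwarz to $\rho$:
$$\mathsf A\le C\,\mathsf P+CdN^4\sum_{t<T-1}\mathbb E\|A_{t+1}-A_t\|_{\rm op}^2 .$$
By (1), the last sum is at most $3\alpha^2(\mathsf A+\mathsf G+\varsigma^2T)$. With (16) and $dN^4\alpha\le c$, this gives
$$\mathsf A\le C\,\mathsf P+Cc\,(\mathsf A+\alpha\varsigma^2T).\tag{17}$$

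Under schedule (b), all $N/2$ power steps use the same matrix. The same argument with $\rho=0$ gives $p_t\ge a_t/2$ with conditional probability at least $1/6$. So $\mathsf A\le24\,\mathsf P$, and (17) holds for every $\alpha\le1$.

**Step 4 (Assembly).** Insert (15) into (17). Choose the universal constant $c$ so that the coefficient of $\mathsf A$ on the right is at most $1/2$. Then $\mathsf A\le C(\Delta/\eta+\alpha\varsigma^2T)$. By (16) and $1/\eta=L\ell/c\le2Ld/(c\alpha)$,
$$\frac{\mathsf G}{T}\le C\Big(\frac{dL\Delta}{\alpha T}+\alpha\varsigma^2\Big).\qquad∎$$
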